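# On the Conditioning of the Modified Barrier Function Method for Degenerate Convex Quadratic and Linear Programs

Claude

*Autonomous unpublished manuscript*

*The Modified Barrier Function Method (MBFM) was designed to avoid the ill-conditioned Hessians of classical barrier methods. Krumke showed that on convex quadratic programs its dual sequence converges without regularity assumptions. We determine how much of the conditioning advantage survives. We assume exact minimization, penalty parameters bounded away from zero, a nonempty bounded solution set and a nonzero optimal multiplier. With the best choice of penalty parameters, the condition numbers met on the way to dual error $\gamma$ grow like $\gamma^{-e-o(1)}$, where $e$ is $0$, $1/2$, $1$ or $2$ according to the kind of degeneracy. If both uniqueness and strict complementarity fail and the program is strictly feasible, every infinite run is asymptotically worse conditioned than the classical barrier method. Bounded penalty parameters then give condition numbers $\exp(\Theta(\gamma^{-1/2}))$.*

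## 1. Foundations

We study the program

$$
\text{(QP)}\qquad \min\ q(x)=\tfrac12x^TQx+g^Tx\quad\text{subject to}\quad s_j(x):=a_j^Tx-b_j\ge0,\quad j=1,\dots,m,
$$

where $Q$ is symmetric positive semidefinite and the $a_j^T\neq0$ are the rows of a matrix $A$. Its optimal value is $q^*$ and its solution set is $S^*$. The *optimal multipliers* are the maximizers over $\lambda\ge0$ of $d(\lambda):=\inf_x[q(x)-\lambda^Ts(x)]$.

**Assumption A:** $S^*$ is nonempty and bounded.

**Assumption B:** Some optimal multiplier is nonzero.

Assumption A is in force throughout. Assumption B is in force from Section 4 on, except in Example 3. It holds whenever $\inf_{\mathbb R^n}q<q^*$, and hence for every solvable linear program with $g\ne0$.

A *schedule* is a sequence of penalty parameters $k^\nu\ge\varepsilon>0$. Starting from any $\lambda^0>0$, Polyak's MBFM [6] computes the minimizer $x^\nu$ of

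$$
\mathcal F(x,\lambda^\nu,k^\nu)=q(x)-\frac1{k^\nu}\sum_j\lambda_j^\nu\log\bigl(1+k^\nu s_j(x)\bigr)
$$

and then updates the multipliers. With $s^\nu:=s(x^\nu)$, the update and the optimality condition read

$$
\lambda_j^\nu=\lambda_j^{\nu+1}(1+k^\nu s_j^\nu),\qquad Qx^\nu+g=A^T\lambda^{\nu+1}.\tag{1}
$$

Assumption A implies that $\ker Q\cap\ker A=\{0\}$ and that $x^\nu$ exists and is unique. The Hessian of $\mathcal F$ at $x^\nu$ is

$$
H^\nu=Q+\sum_jh_j^\nu a_ja_j^T,\qquad h_j^\nu=\frac{k^\nu\lambda_j^{\nu+1}}{1+k^\nu s_j^\nu}.
$$

We compare its spectral condition number with the accuracy attained, and write

$$
\kappa_\nu:=\operatorname{cond}H^\nu,\qquad \bar\kappa_\nu:=\max_{i\le\nu}\kappa_i,\qquad \gamma_\nu:=q^*-d(\lambda^{\nu+1}).
$$

The ill-conditioning of classical barrier Hessians was analyzed by Murray [5]. Polyak [6] proved that the MBFM avoids it under strict regularity assumptions. Later work removed these assumptions from the convergence theory [1, 3, 7]. In particular, Powell [7] showed for linear programs and a fixed parameter that $x^\nu$ tends to a Chebyshev center of the optimal face. We know of no earlier analysis of the conditioning in the degenerate case.

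We use two results of Krumke [3, Theorem 1 and Lemma 2]. For every schedule, $\lambda^\nu$ converges to an optimal multiplier $\lambda^*$. Moreover, $\sum_j[\hat\lambda_j\log(\hat\lambda_j/\lambda_j^\nu)-\hat\lambda_j+\lambda_j^\nu]$ is nonincreasing for every optimal multiplier $\hat\lambda$.

Let $B$ be the set of indices at which some optimal multiplier is positive. Let $N$ be the set of indices at which some optimal solution has positive slack, and let $T$ contain the remaining indices. Thus $T=\emptyset$ means that a strictly complementary pair exists. The results just quoted imply $\lambda_B^*>0$. Put

$$
K:=\ker A_B,\qquad W:=K\cap\ker Q,\qquad V:=W\cap\ker A_T.
$$

By the Kuhn–Tucker conditions, $V$ is the direction space of the affine hull of $S^*$. We distinguish four types of programs. The table gives the smallest $e$ for which some schedule achieves $\bar\kappa_\nu=O(\gamma_\nu^{-e-o(1)})$ (Theorem 2). It also gives the exponent of the classical barrier method on strictly feasible programs (Proposition 3).

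| Type | Definition | MBFM | Classical |
|---|---|---|---|
| I | $W=\{0\}$ | $0$ | not compared |
| II | $W\ne\{0\}$, solution unique (so $T\neq\emptyset$) | $1/2$ | $1$ |
| III | solution not unique, $T=\emptyset$ | $1$ | $2$ |
| IV | solution not unique, $T\ne\emptyset$ | $2$ | $2$ |

All programs for which [3] asserts primal convergence are of type I. We show that type I is exactly the class on which the condition numbers can be kept bounded. For type IV we also find the sharp price of limiting the growth of a nondecreasing schedule (Theorem 3).

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the program, on $\lambda^0$ and on the schedule, but not on $\nu$. Estimates are meant for all sufficiently large $\nu$. We write $a\asymp b$ for $ca\le b\le Ca$, use $\circ$ for the componentwise product, and set $\|y\|_Q^2=y^TQy$.

## 2. Multiplicative Updates in a Subspace

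In this section $J$ is a finite set and $E$ is a subspace of $\mathbb R^J$. The following bound on weighted least squares solutions is due to Dikin, Stewart and Todd; see [8, 9].

Lemma 1. *There is a constant $\chi$, depending only on $E$, such that $\|s\|\le\chi\operatorname{dist}(s,E)$ whenever $\lambda\circ s\perp E$ for some $\lambda>0$.*

The constants in the next estimate do not depend on the relative sizes of the weights.

Lemma 2. *Let $J=J_1\cup J_2$ be a partition, and let $\hat s$ vanish on $J_1$ and be positive on $J_2$. There are $\eta_0,c,C>0$, depending only on $E$ and $\hat s$, with the following property. Suppose that $\lambda>0$, $\lambda\perp E$, $\lambda\circ s\perp E$ and $\eta:=\operatorname{dist}(s,\hat s+E)\le\eta_0$. Then, with $Y:=\sum_{J_2}\lambda_j$,*

$$
\sum_{J_2}\lambda_js_j\hat s_j\ge c\sum_{J_2}\lambda_j\hat s_j,\qquad |s_j|\le C\Bigl(\eta+\sqrt{Y/\lambda_j}\Bigr)\quad(j\in J_1).
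$$

*Proof.* Choose $s'\in s+E$ with $\|s'-\hat s\|=\eta$, and let $E_1$ be the projection of $E$ to $\mathbb R^{J_1}$. By Lemma 1, the minimizer of $\sum_{J_1}\lambda_jt_j^2$ over $s'_{J_1}+E_1$ has norm at most $C\eta$. Lift its difference from $s'_{J_1}$ to $E$ by a fixed linear map. This gives $\tilde s\in s+E$ with $\|\tilde s-\hat s\|\le C\eta$ and $\sum_{J_1}\lambda_j\tilde s_je_j=0$ for all $e\in E$.

Take $e=s-\tilde s$. From $\lambda\circ s\perp e$ we get

$$
Z:=\sum_{J_1}\lambda_je_j^2+\sum_{J_2}\lambda_js_j^2=\sum_{J_2}\lambda_js_j\tilde s_j\le C\sqrt{ZY}.
$$

Hence $Z\le CY$, which proves the second claim.

For the first claim let $J_2\ne\emptyset$. Write $\lambda$ as a nonnegative combination of a fixed finite set of generators of the cone $E^\perp\cap\mathbb R_+^J$. One generator $\xi$, scaled so that $\sum_{J_2}\xi_j=1$, satisfies $\lambda\ge cY\xi$. Since $\xi\perp e$, for small $\eta_0$ we have

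$$
\sum_{J_1}\xi_je_j+\sum_{J_2}\xi_js_j=\sum_{J_2}\xi_j\tilde s_j\ge c.
$$

The Cauchy–Schwarz inequality now gives $Z\ge cY$. Therefore $\sum_{J_2}\lambda_js_j\hat s_j\ge Z-C\eta\sqrt{ZY}\ge(c-C\eta)Y$. ∎

The next lemma may be viewed as a version of Powell's Chebyshev center theorem that allows variable step sizes and perturbations that are not summable.

Lemma 3. *Let $b+E$ contain a positive vector, and let $\tau_\nu>0$ with $\sum_\nu\min\{\tau_\nu,1\}=\infty$. Suppose that*

$$
\lambda^\nu>0,\qquad\lambda^\nu\perp E,\qquad\lambda_j^\nu=\lambda_j^{\nu+1}(1+\tau_\nu s_j^\nu),\qquad\eta_\nu:=\operatorname{dist}(s^\nu,b+E)\to0.
$$

*Then $s^\nu$ converges. The limit depends only on $b+E$, and its smallest entry is $r:=\max_{s\in b+E}\min_js_j>0$.*

*Proof.* We use induction on $|J|$. The linear program defining $r$ is bounded because $0<\lambda^0\perp E$. Choose a strictly complementary primal–dual pair $(s^\circ,\pi)$ for it. Thus $\pi\ge0$, $\pi\perp E$ and $\sum_j\pi_j=1$. The vector $\hat s:=s^\circ-r\mathbf 1$ vanishes on $J_1:=\operatorname{supp}\pi$ and is positive on $J_2:=J\setminus J_1$. Put

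$$
\ell^\nu:=\lambda^\nu\prod_{i<\nu}(1+r\tau_i),\qquad t^\nu:=s^\nu-r\mathbf 1,\qquad\sigma_\nu:=\frac{\tau_\nu}{1+r\tau_\nu}\le\frac1r,\qquad\Theta_\nu:=\sum_{i<\nu}\sigma_i\to\infty.
$$

Then $\ell_j^\nu=\ell_j^{\nu+1}(1+\sigma_\nu t_j^\nu)$, and so $\ell^{\nu+1}\circ t^\nu\perp E$.

Since $\hat s\ge0$, we have $\sum_j\ell_j^\nu\ge(1-\sigma_\nu\eta_\nu)\sum_j\ell_j^{\nu+1}$. Hence $\log\ell_j^\nu\le o(\Theta_\nu)$ for all $j$. On the other hand,

$$
\sum_j\pi_j\log(1+\sigma_\nu t_j^\nu)\le\sigma_\nu\pi^Tt^\nu\le\sigma_\nu\eta_\nu,
$$

so $\sum_j\pi_j\log\ell_j^\nu\ge-o(\Theta_\nu)$. Together these bounds give $\log\ell_j^\nu=o(\Theta_\nu)$ for $j\in J_1$.

By Lemma 2, $G_\nu:=\sum_{J_2}\ell_j^\nu\hat s_j$ satisfies $G_\nu\ge(1+c\sigma_\nu)G_{\nu+1}$, so $G_\nu\le Ce^{-c\Theta_\nu}$. The second estimate of Lemma 2 then yields $s_j^\nu\to r$ for $j\in J_1$.

If $J_2\neq\emptyset$, let $E':=\{e_{J_2}:e\in E,\ e_{J_1}=0\}$. We have $\lambda_{J_2}^\nu\perp E'$, $\operatorname{dist}(s_{J_2}^\nu,s_{J_2}^\circ+E')\to0$ and $s^\circ_{J_2}>r\mathbf 1$. The induction hypothesis finishes the proof. ∎

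## 3. Asymptotics of the Slacks and Multipliers

We return to the MBFM. Put $I:=T\cup N$ and

$$
M_\nu:=\sum_I\lambda_j^\nu,\qquad Y_\nu:=\sum_N\lambda_j^\nu,\qquad m_\nu:=\min_T\lambda_j^\nu.
$$

Proposition 1. *There are numbers $\rho_j>0$ for $j\in N$ and $\alpha_j\ge1$ for $j\in T$, depending only on* (QP)*, such that the following holds for every $\lambda^0>0$ and every schedule.*

(a) *$s_j^\nu\to\rho_j$ for $j\in N$.*

(b) *If $T=\emptyset$, then $\gamma_\nu\le C\prod_{i\le\nu}(1+ck^i)^{-1}$.*

(c) *If $T\ne\emptyset$, then $\min_T\alpha_j=1$ and $Y_\nu=o(m_\nu^2)$. Moreover, there are numbers $\delta_\nu\asymp M_{\nu+1}$ with $\gamma_\nu\asymp\delta_\nu^2$, with $s_j^\nu/\delta_\nu\to\alpha_j$ for $j\in T$, and with*

$$
\delta_{\nu-1}=\delta_\nu\bigl(1+(1+o(1))\,k^\nu\delta_\nu\bigr).\tag{2}
$$

*Proof.* Fix $\bar x\in S^*$ whose slack $\bar s$ is positive on $N$, and put $y^\nu:=x^\nu-\bar x$. By (1), $x^\nu$ minimizes the Lagrangian at $\lambda^{\nu+1}$, and

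$$
Qy^\nu=A^T(\lambda^{\nu+1}-\lambda^*),\qquad\gamma_\nu=\tfrac12\|y^\nu\|_Q^2+\sum_N\lambda_j^{\nu+1}\bar s_j.\tag{3}
$$

If $T\ne\emptyset$, there are $\pi\in\mathbb R^T$ and $v\in K$ with

$$
\pi>0,\quad\textstyle\sum_T\pi_j=1,\quad\pi\perp A_TW,\qquad A_Tv>0.\tag{4}
$$

Indeed, without such a $\pi$, Stiemke's alternative gives $w\in W$ with $0\ne A_Tw\ge0$. Then $\bar x+tw$ is optimal for small $t>0$, contradicting the definition of $N$. Without such a $v$, Gordan's alternative gives $\xi$ with $A^T\xi=0$, $\xi_N=0$ and $0\ne\xi_T\ge0$. Then $\lambda^*+t\xi$ is an optimal multiplier for small $t>0$, contradicting the definition of $B$.

Since $Q$ is semidefinite, $K$ has a complement $U$ that is $Q$-orthogonal to it. Write $y^\nu=u^\nu+w^\nu$ with $u^\nu\in U$ and $w^\nu\in K$. Then $\|u^\nu\|\asymp\|s_B^\nu\|$. As $\lambda_j^\nu/\lambda_j^{\nu+1}\to1$ on $B$, we have $\omega_\nu:=k^\nu\|u^\nu\|\to0$. By (3),

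$$
w^TQw^\nu=\sum_I\lambda_j^{\nu+1}a_j^Tw\qquad(w\in K).\tag{5}
$$

In particular, $\lambda_I^{\nu}\perp A_IW$ for $\nu\ge1$, and hence $\lambda_I^{\nu+1}\circ s_I^\nu\perp A_IW$.

The matrix $Q$ is positive definite on $K':=K\cap W^\perp$. For $p\in\mathbb R^I$ define $w(p)\in K'$ by requiring $w^TQw(p)=p^TA_Iw$ for all $w\in K'$. Then $w^\nu\in w(\lambda_I^{\nu+1})+W$. Using also (5) with $w=v$, we obtain

$$
\operatorname{dist}(w^\nu,W)\le CM_{\nu+1},\qquad M_{\nu+1}\le C(\|w^\nu\|_Q+Y_{\nu+1}).\tag{6}
$$

It follows that $\operatorname{dist}(s_I^\nu,\bar s_I+A_IW)\to0$, and Lemma 1 shows that $s_I^\nu$ is bounded.

*Step 1: the multipliers in $N$.* Apply Lemma 2 with $J_1=T$, $J_2=N$, $E=A_IW$ and $\hat s=\bar s_I$. It gives $\sum_N\lambda_j^\nu\bar s_j\ge(1+ck^\nu)\sum_N\lambda_j^{\nu+1}\bar s_j$, whence

$$
Y_{\nu+1}\le C\prod_{i\le\nu}(1+ck^i)^{-1}.\tag{7}
$$

*Step 2: the slacks in $B$.* Put $e_\nu:=\|u^\nu\|_Q$ and $f_\nu:=\sum_I\lambda_j^{\nu+1}|s_j^\nu|$. Multiplying $Q(y^\nu-y^{\nu-1})=-k^\nu\sum_j\lambda_j^{\nu+1}s_j^\nu a_j$ by $u^\nu$ gives

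$$
e_\nu^2+ck^\nu\|u^\nu\|^2\le e_\nu e_{\nu-1}+Ck^\nu f_\nu\|u^\nu\|.
$$

Either $\|u^\nu\|\le(2C/c)f_\nu$, or the last term can be absorbed on the left. Since $e_\nu\le C\|u^\nu\|$, we conclude that

$$
e_\nu\le\max\Bigl\{Cf_\nu,\frac{e_{\nu-1}}{1+ck^\nu}\Bigr\},\qquad\|u^\nu\|\le C\max\Bigl\{f_\nu,\frac{e_{\nu-1}}{k^\nu}\Bigr\}.\tag{8}
$$

If $T=\emptyset$, then $f_\nu\le CY_{\nu+1}$, and by induction $e_\nu$ obeys a bound of the form (7). With (3) and (6) this proves (b).

*Step 3: separation of $T$ from $N$.* Let $T\ne\emptyset$ and $z_\nu:=k^\nu M_{\nu+1}$. By (5) with $w=w^\nu$, and by (6),

$$
\sum_I\lambda_j^{\nu+1}s_j^\nu=\sum_N\lambda_j^{\nu+1}\bar s_j+\|w^\nu\|_Q^2+\sum_I\lambda_j^{\nu+1}a_j^Tu^\nu\ge cM_{\nu+1}^2-CM_{\nu+1}\|u^\nu\|.
$$

Thus $M_\nu/M_{\nu+1}\ge1+cz_\nu-C\omega_\nu$. In particular, $k^\nu M_{\nu+1}^2\le CM_\nu\to0$. By (4), (6) and concavity,

$$
\sum_T\pi_j\log(\lambda_j^\nu/\lambda_j^{\nu+1})\le\log(1+k^\nu\pi^Ts_T^\nu)\le\log\bigl(1+C(z_\nu+\omega_\nu)\bigr).
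$$

These two estimates show that $\Psi_\nu:=\sum_T\pi_j\log(M_\nu/\lambda_j^\nu)$ satisfies $\Psi_{\nu+1}-\Psi_\nu\le C\min\{z_\nu+\omega_\nu,1\}$. Every term of $\Psi_\nu$ is nonnegative, so $\log m_\nu\ge\sum_T\pi_j\log\lambda_j^\nu-C\Psi_\nu$. Summing the increments and enlarging $C$ gives

$$
m_{\nu+1}\ge c\prod_{i\le\nu}\bigl(1+C(z_i+\omega_i)\bigr)^{-1}.
$$

The quantities $z_i/k^i$, $z_i^2/k^i$ and $\omega_i$ tend to zero, so $(1+C(z_i+\omega_i))^2=1+o(1)k^i$. Comparison with (7), using $k^i\ge\varepsilon$, yields $Y_\nu=o(m_\nu^2)$. The second estimate of Lemma 2 now gives $s_T^\nu\to0$.

*Step 4: proof of* (a). Whether or not $T$ is empty, we now have $\operatorname{dist}(y^\nu,V)\to0$. Also $\lambda_N^\nu\perp A_NV$ by (5). Apply Lemma 3 to $\bar s_N+A_NV$ with $\tau_\nu=k^\nu$.

*Step 5: rescaling the indices in $T$.* From now on $T\ne\emptyset$. Step 3 gives $f_\nu=o(M_{\nu+1})$, and hence $M_\nu/M_{\nu+1}=1+o(1)k^\nu$. Dividing (8) by $M_{\nu+1}$ shows first that $e_\nu=o(M_{\nu+1})$, and then that $\|u^\nu\|=o(M_{\nu+1})$. By (3) and (6), $\gamma_\nu\asymp M_{\nu+1}^2$.

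Put $E:=A_TW$. For $p\in\mathbb R^T$, extended by zero on $N$, put $\Gamma p:=A_Tw(p)$. The matrix $\Gamma$ is symmetric, and $R(p):=p^T\Gamma p=\|w(p)\|_Q^2$. Let $p^*$ minimize $R$ on the polytope

$$
\Delta:=\{p\ge0:\ \textstyle\sum_Tp_j=1,\ p\perp E\},
$$

which contains $\pi$. The minimum $R^*$ is positive, since $R(p^*)=0$ would give $p^*\perp A_TK$, contradicting (4).

Let $\tilde\lambda^\nu$ be the orthogonal projection of $\lambda_T^\nu$ onto $E^\perp$. Since $\lambda_I^\nu\perp A_IW$, we have $\tilde\lambda^\nu=\lambda_T^\nu+P\lambda_N^\nu$ with a fixed matrix $P$. By Step 3, $\tilde\lambda^\nu$ is positive and $\tilde M_\nu:=\sum_T\tilde\lambda_j^\nu\sim M_\nu$. Furthermore, $\tilde\lambda_j^\nu=\tilde\lambda_j^{\nu+1}(1+k^\nu\tilde s_j^\nu)$ with

$$
\tilde s^\nu=s_T^\nu+O(Y_{\nu+1}/m_{\nu+1})=s_T^\nu+o(M_{\nu+1}).
$$

Set $p^\nu:=\tilde\lambda^\nu/\tilde M_\nu\in\Delta$, $t^\nu:=\tilde s^\nu/\tilde M_{\nu+1}$ and $\tau_\nu:=k^\nu\tilde M_{\nu+1}$. Then

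$$
\tilde\lambda_j^\nu=\tilde\lambda_j^{\nu+1}(1+\tau_\nu t_j^\nu),\qquad\operatorname{dist}(t^\nu,\Gamma p^{\nu+1}+E)\to0.\tag{9}
$$

By Lemma 1, $t^\nu$ is bounded. As $\tilde M_\nu\to0$, this forces $\sum_\nu\min\{\tau_\nu,1\}=\infty$. With $\bar t_\nu:=(p^{\nu+1})^Tt^\nu=R(p^{\nu+1})+o(1)$ we have

$$
\tilde M_\nu=\tilde M_{\nu+1}(1+\tau_\nu\bar t_\nu),\qquad p_j^\nu=p_j^{\nu+1}\bigl(1+\sigma_\nu(t_j^\nu-\bar t_\nu)\bigr),\tag{10}
$$

where $\sigma_\nu:=\tau_\nu/(1+\tau_\nu\bar t_\nu)\asymp\min\{\tau_\nu,1\}$.

*Step 6: convergence of $R(p^\nu)$ to $R^*$.* Suppose that $\liminf R(p^\nu)>R^*$. Then $(p^*)^Tt^\nu\le\sqrt{R^*R(p^{\nu+1})}+o(1)\le\bar t_\nu-c$. By (10), $\sum_jp_j^*\log p_j^\nu$ increases by at least $c\sigma_\nu$ in each step. This is impossible, because the sum is nonpositive. Hence $\liminf R(p^\nu)=R^*$.

Next, convexity, (9) and (10) give

$$
R(p^\nu)-R(p^{\nu+1})\ge2(p^\nu-p^{\nu+1})^T\Gamma p^{\nu+1}=2\sigma_\nu\Bigl(\sum_jp_j^{\nu+1}(t_j^\nu-\bar t_\nu)^2+o(1)\Bigr).\tag{11}
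$$

Suppose that $\limsup R(p^\nu)>R^*$. Choose a level $\ell$ strictly between these two numbers that is not the minimum of $R$ on any of the finitely many faces of $\Delta$. Infinitely often, $R(p^\nu)\le\ell<R(p^{\nu+1})$. Along these indices, (11) shows that the sum on its right tends to zero and that $R(p^{\nu+1})\to\ell$.

A cluster point $(p,t)$ of $(p^{\nu+1},t^\nu)$ along these indices therefore has $R(p)=\ell$ and $t\in\Gamma p+E$, with $t$ constant on $\operatorname{supp}p$. Thus $(p'-p)^T\Gamma p=0$ for every $p'\in\Delta$ supported in $\operatorname{supp}p$. So $p$ minimizes $R$ on that face, contradicting the choice of $\ell$.

*Step 7: proof of* (c). Since $R(p)-R^*\ge R(p-p^*)$ on $\Delta$, Step 6 gives $\Gamma p^\nu\to\Gamma p^*$. By the Kuhn–Tucker conditions for $p^*$, the affine space $\Gamma p^*+E$ contains a vector $\ge R^*\mathbf 1$. Every $t$ in this space satisfies $(p^*)^Tt=R^*$. Lemma 3, applied to (9), therefore shows that $t^\nu$ tends to a vector $t^\infty$ with smallest entry $R^*$, depending only on (QP).

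Put $\alpha_j:=t_j^\infty/R^*$ and $\delta_\nu:=R^*\tilde M_{\nu+1}$, replacing finitely many initial $\delta_\nu$ by positive numbers if necessary. Then (2) follows from (10). ∎

## 4. Growth of the Condition Number

For type II, let $\alpha$ be the least number such that no nonzero $w\in W$ is orthogonal to all $a_j$ with $j\in T$ and $\alpha_j\le\alpha$. For types III and IV, let $\rho$ be the least number such that no nonzero $w\in V$ is orthogonal to all $a_j$ with $j\in N$ and $\rho_j\le\rho$. Then $\alpha\ge1$ and $\rho>0$, and both depend only on (QP).

Proposition 2. *For every schedule, type I programs satisfy $\kappa_\nu\le Ck^\nu$. Type II programs satisfy $\kappa_\nu\ge c/\delta_\nu$ and, for any fixed $0<\alpha'<\alpha<\alpha''$,*

$$
c\prod_{i\le\nu}(1+\alpha'k^i\delta_i)\le\frac{\kappa_\nu}{1+k^\nu\delta_\nu}\le C\prod_{i\le\nu}(1+\alpha''k^i\delta_i).\tag{12}
$$

*Programs of types III and IV satisfy $\kappa_\nu\ge ck^\nu/Y_{\nu+1}$ and, for any fixed $0<\rho'<\rho<\rho''$,*

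$$
c\prod_{i\le\nu}(1+\rho'k^i)\le\frac{\kappa_\nu}{k^\nu}\le C\prod_{i\le\nu}(1+\rho''k^i).\tag{13}
$$

*Proof.* Proposition 1 and $k^\nu s_B^\nu\to0$ give

$$
h_j^\nu\asymp k^\nu\ \ (j\in B),\qquad h_j^\nu\asymp\frac{k^\nu\lambda_j^{\nu+1}}{1+k^\nu\delta_\nu}\ \ (j\in T),\qquad h_j^\nu\asymp\lambda_j^{\nu+1}\ \ (j\in N).
$$

The weights on $I$ are bounded, and those on $N$ are negligible compared with each weight on $T$. Since $B\ne\emptyset$, the largest eigenvalue of $H^\nu$ is of order $k^\nu$. For type I the smallest eigenvalue is at least $c$.

For the other types, let $J\subset I$. If $W\cap\ker A_J=\{0\}$, the smallest eigenvalue is at least $c\min_Jh_j^\nu$. Otherwise, testing with a vector in that intersection shows that it is at most $C\max_{I\setminus J}h_j^\nu$.

The choices $J=\emptyset$ and $J=T$ give the two simple lower bounds on $\kappa_\nu$. For (12) use $J=\{j\in T:\alpha_j\le\alpha\}$ and $J=\{j\in T:\alpha_j<\alpha\}$. For (13) use $J=T\cup\{j\in N:\rho_j\le\rho\}$ and $J=T\cup\{j\in N:\rho_j<\rho\}$. In each case insert $\lambda_j^{\nu+1}=\lambda_j^0\prod_{i\le\nu}(1+k^is_j^i)^{-1}$ and apply Proposition 1. ∎

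We also need the dual error in terms of the schedule.

Lemma 4. *Let $T\ne\emptyset$. For a bounded schedule, $1/\delta_\nu\sim\sum_{i\le\nu}k^i$ and $\gamma_\nu\asymp\nu^{-2}$. For a nondecreasing schedule, $\delta_{\nu-1}/\delta_\nu^2\le C\nu k^\nu$ and*

$$
\log(1/\gamma_\nu)=L_\nu+O(\log\nu),\qquad L_\nu:=\sum_{i\le\nu}2^{i-\nu}\log k^i.
$$

*Proof.* By (2), $1/\delta_\nu-1/\delta_{\nu-1}=(1+o(1))k^\nu\delta_\nu/\delta_{\nu-1}$. For a bounded schedule, $\delta_\nu/\delta_{\nu-1}\to1$, which gives the first statement.

For a nondecreasing schedule, summation gives $1/\delta_\nu\le C\nu k^\nu$. Hence $\delta_{\nu-1}/\delta_\nu^2=1/\delta_\nu+(1+o(1))k^\nu$ lies between $k^\nu/2$ and $C\nu k^\nu$. Thus $\log\delta_\nu^{-2}=\frac12\log\delta_{\nu-1}^{-2}+\log k^\nu+O(\log\nu)$, and solving this recursion proves the formula. ∎

For a constant parameter $k$, Lemma 4 gives $k\delta_\nu\sim1/\nu$. Proposition 2 then yields the following.

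Theorem 1. *Let Assumptions A and B hold and let $k^\nu=k$ be constant. Then $\kappa_\nu$ is bounded for type I. For type II, $\kappa_\nu=\nu^{\alpha+o(1)}=\gamma_\nu^{-\alpha/2+o(1)}$. For types III and IV, $\kappa_\nu=(1+\rho k)^{\nu+o(\nu)}$.*

## 5. Lower Bounds for Arbitrary Penalty Parameters

We now come to the main result. It includes adaptive rules for $k^\nu\ge\varepsilon$, since every run of such a rule produces a schedule.

Theorem 2. *Let Assumptions A and B hold and let $\lambda^0>0$.*

(I) *For type I, every bounded schedule keeps $\kappa_\nu$ bounded.*

(II) *For type II, every schedule has $\kappa_\nu\ge c\gamma_\nu^{-1/2}$. The schedule $k^\nu=\exp(\nu^2)$ attains $\bar\kappa_\nu=\gamma_\nu^{-1/2-o(1)}$.*

(III) *For type III, every schedule has $\kappa_\nu\ge c\gamma_\nu^{-1}$. The schedule $k^\nu=\exp(\nu^2)$ attains $\bar\kappa_\nu=\gamma_\nu^{-1-o(1)}$.*

(IV) *For type IV, every schedule has $\bar\kappa_\nu\gamma_\nu^2\to\infty$. The schedule $k^\nu=\exp(\nu!)$ attains $\bar\kappa_\nu=\gamma_\nu^{-2-o(1)}$.*

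*In particular, some schedule keeps the condition numbers bounded if and only if $\ker Q\cap\ker A_B=\{0\}$.*

*Proof.* Part (I) is contained in Proposition 2.

(II) The lower bound follows from $\kappa_\nu\ge c/\delta_\nu$. By (2) and (12), $\kappa_\nu\le C^\nu\delta_{\nu-1}/\delta_\nu^2$. For the stated schedule, Lemma 4 therefore gives $\log\bar\kappa_\nu\le\nu^2+O(\nu)$ and $\log(1/\gamma_\nu)=2\nu^2+O(\nu)$.

(III) The lower bound follows from $\kappa_\nu\ge ck^\nu/Y_{\nu+1}$ and (3). For the stated schedule, (13) gives $\log\bar\kappa_\nu\le\nu^3/3+O(\nu^2)$. Proposition 1(b) gives $\log(1/\gamma_\nu)\ge\nu^3/3-O(\nu^2)$.

(IV) Call step $i$ *long* if $k^i\delta_i\ge1$. For a late long step, (2) gives $k^i\ge\delta_{i-1}/(3\delta_i^2)$. Proposition 1(a) gives $Y_{i+1}\le CY_i/k^i$. Hence

$$
\kappa_i\delta_i^4\ge\frac{c\,(k^i)^2\delta_i^4}{Y_i}\ge\frac{c\,\delta_{i-1}^2}{Y_i},\tag{14}
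$$

and the right side tends to infinity by Proposition 1(c).

Given a large $\nu$, let $i_0\le\nu$ be the largest index with $\delta_{i_0-1}\ge e^{10}\delta_\nu$. Then $i_0\to\infty$ with $\nu$, and $\delta_i<e^{10}\delta_\nu$ for $i_0\le i\le\nu$. If one of these steps $i$ is long, then $\bar\kappa_\nu\delta_\nu^4\ge e^{-40}\kappa_i\delta_i^4$, and (14) applies.

Suppose that none of them is long. By (2),

$$
10\le\sum_{i=i_0}^\nu\log(\delta_{i-1}/\delta_i)\le2\sum_{i=i_0}^\nu k^i\delta_i.
$$

Since $k^i\delta_i<1$, Bernoulli's inequality gives $1+\rho'k^i\ge(1+\rho'/\delta_i)^{k^i\delta_i}$. So (13) yields $\kappa_\nu\ge c\delta_\nu^{-5}$. In both cases we have a lower bound for $\bar\kappa_\nu\delta_\nu^4$ that tends to infinity, and $\gamma_\nu^2\asymp\delta_\nu^4$.

For $k^\nu=\exp(\nu!)$, (13) gives $\log\bar\kappa_\nu\sim2\,\nu!$, and Lemma 4 gives $\log(1/\gamma_\nu)\sim\nu!$. ∎

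For type IV, the schedule that attains the exponent 2 grows extremely fast. Among nondecreasing schedules this is unavoidable.

Theorem 3. *Let* (QP) *be of type IV and satisfy Assumptions A and B.*

(a) *Every bounded schedule has $\log\kappa_\nu\asymp\gamma_\nu^{-1/2}$.*

(b) *Every nondecreasing schedule with $k^{\nu+1}=O(k^\nu)$ has $\log\kappa_\nu\ge c\log^2(1/\gamma_\nu)$. This order is attained by $k^\nu=2^\nu$.*

(c) *Let $\theta>1$. Every nondecreasing schedule with $k^{\nu+1}=O((k^\nu)^\theta)$ has*

$$
\liminf_{\nu\to\infty}\frac{\log\kappa_\nu}{\log(1/\gamma_\nu)}\ge2+\frac1{2\theta(\theta-1)}.
$$

*For $k^\nu=\exp(\theta^\nu)$ the quotient converges to this value.*

*Proof.* Part (a) follows from (13) and Lemma 4. It also settles the lower bounds in (b) and (c) for bounded schedules, so let $k^\nu\uparrow\infty$. Since $\log k^i=L_i-\frac12L_{i-1}$, with $L_{-1}=0$, (13) gives

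$$
\log\kappa_\nu=\log k^\nu+\sum_{i\le\nu}\log k^i+O(\nu)=(1+o(1))\Bigl(2L_\nu+\frac12\sum_{i\le\nu-2}L_i\Bigr).\tag{15}
$$

Here $L_i\to\infty$ and $\log\kappa_\nu\ge c\nu$. The growth condition implies $L_{i+1}\le\theta L_i+C$, with $\theta=1$ in case (b).

In case (b), $L_{\nu-l}\ge L_\nu-Cl$, so (15) is at least $cL_\nu^2$. Together with $\log\kappa_\nu\ge c\nu$ and Lemma 4, this proves the bound. For $k^\nu=2^\nu$ we have $L_\nu\asymp\nu$ and $\log\kappa_\nu\asymp\nu^2$.

In case (c), $L_{\nu-l}\ge\theta^{-l}L_\nu-O(1)$ for each fixed $l$. Hence

$$
\liminf_{\nu\to\infty}\frac{\log\kappa_\nu}{L_\nu}\ge2+\frac12\sum_{l\ge2}\theta^{-l}=2+\frac1{2\theta(\theta-1)}.
$$

The error term $O(\log\nu)$ in Lemma 4 is $o(\log\kappa_\nu)$, so the claim follows. For $k^\nu=\exp(\theta^\nu)$, $L_\nu$ is asymptotic to a constant multiple of $\theta^\nu$, and (15) gives equality. ∎

## 6. Comparison with the Classical Barrier Method

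Suppose that (QP) is strictly feasible. Let $x(\mu)$ minimize $q(x)-\mu\sum_j\log s_j(x)$, and let $\kappa(\mu)$ be the condition number of the Hessian there. Put $\lambda_j(\mu):=\mu/s_j(x(\mu))$ and $\gamma(\mu):=q^*-d(\lambda(\mu))$. The orders of the slacks along this path are known (cf. [4]). We include the short argument.

Proposition 3. *Let* (QP) *be strictly feasible and satisfy Assumptions A and B. As $\mu\downarrow0$, we have $\kappa(\mu)\asymp\gamma(\mu)^{-1}$ for type II, and $\kappa(\mu)\asymp\gamma(\mu)^{-2}$ for types III and IV.*

*Proof.* By Assumption A and strict feasibility, $x(\mu)$ and $\lambda(\mu)$ stay bounded. With $y=x(\mu)-\bar x$, the identity $(\lambda-\lambda^*)^T(s-\bar s)=\|y\|_Q^2$ becomes

$$
\|y\|_Q^2+(\lambda^*)^Ts+\lambda^T\bar s=m\mu.
$$

Thus $s_j\asymp\mu$ on $B$ and $s_j\asymp1$ on $N$. The vectors $v$ and $\pi$ of (4) give $\lambda_j=O(\sqrt\mu)$ and $s_j=O(\sqrt\mu)$ on $T$, so both are of order $\sqrt\mu$.

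The Hessian weights $\lambda_j/s_j$ are therefore of order $1/\mu$, $1$ and $\mu$ on $B$, $T$ and $N$ respectively. The formula for the error in (3) and the second estimate in (6) apply here as well, and they give $\gamma(\mu)\asymp\mu$. Conclude as in Proposition 2. ∎

A suitable schedule thus halves the classical exponent for types II and III. For type IV, every infinite run of the MBFM is asymptotically worse by an unbounded factor. The following examples use variables $x,y,z$.

*Example 1.* Minimize $x+y^2/2$ subject to $x\ge0$, $y\ge0$ and $1\pm z\ge0$. This program is of type IV. With $k^\nu=1$ and $\lambda^0=\mathbf 1$, the iterates have $x=z=0$ and $y^\nu(1+y^\nu)=y^{\nu-1}$, where $y^{-1}=1$. Hence $y^\nu\ge1/(\nu+2)$. The Hessian is diagonal, with $H^\nu_{xx}=1$ and $H^\nu_{zz}=2^{-\nu-1}$. Therefore

$$
\gamma_\nu\ge\frac1{2(\nu+2)^2},\qquad\kappa_\nu\ge2^{\nu+1}.
$$

A dual error of $10^{-4}$ requires $\nu\ge69$, and so $\kappa_\nu>10^{21}$. The classical barrier Hessian is $\operatorname{diag}(1/\mu,2,2\mu)$, with $\gamma(\mu)=5\mu/2$. At the same error its condition number is about $3\cdot10^8$.

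*Example 2.* With a constant parameter, the exponents for types II and III can be arbitrarily large. Let $a\ge1$ and $\lambda^0=\mathbf 1$.

Minimizing $x+y^2/2$ subject to $x\ge0$, $y\ge0$ and $ay\pm z\ge0$ is of type II. By symmetry $z^\nu=0$, so the numbers $\alpha_j$ are $1,a,a$. Thus $\alpha=a$ and $\kappa_\nu=\gamma_\nu^{-a/2+o(1)}$ for every constant $k$.

Minimizing $x$ subject to $x\ge0$, $1\pm y\ge0$ and $a\pm z\ge0$ is a linear program of type III. All primal iterates are zero, $\gamma_\nu\asymp(1+k)^{-\nu}$ and $\kappa_\nu\asymp(1+ak)^\nu$.

*Example 3.* Delete the variable $x$ from the first program of Example 2 and take $a>1$, so that Assumption B fails. The classical barrier Hessian is $\operatorname{diag}(2,2/(3a^2))$ for every $\mu$, and its condition number is constant. For the MBFM, $\kappa_\nu\to\infty$ under every schedule.

To see this, number the constraints $y\ge0$ and $ay\pm z\ge0$ as $1,2,3$. Proposition 1 still applies, with $\alpha_1=1$ and $\alpha_2=\alpha_3=a$. By (2) and $\delta_\nu\to0$, we have $\sum_\nu\min\{k^\nu\delta_\nu,1\}=\infty$. Hence $\lambda_j^\nu/\lambda_1^\nu\to0$ for $j=2,3$. It follows that $H^\nu_{zz}\le C(\lambda_2^{\nu+1}+\lambda_3^{\nu+1})/\delta_\nu\to0$, while $H^\nu_{yy}\ge1$.

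Our lower bounds are asymptotic, with constants that depend on the run. A fixed preconditioner changes them only by a constant factor. They do not by themselves imply that Newton directions are computed inaccurately, since structured ill-conditioning can be harmless for suitable direct solvers [2, 10].

## 7. References

1 D. L. Jensen, R. A. Polyak: The convergence of a modified barrier method for convex programming, IBM Journal of Research and Development 38 (1994), 307–321

2 M. H. Wright: Ill-conditioning and computational error in interior methods for nonlinear programming, SIAM Journal on Optimization 9 (1998), 84–111

3 S. O. Krumke: On the Convergence of a Modified Barrier Function Method for Convex Quadratic and Linear Programming, Universität Würzburg

4 R. D. C. Monteiro, T. Tsuchiya: Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem, Mathematics of Operations Research 21 (1996), 793–814

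5 W. Murray: Analytical expressions for the eigenvalues and eigenvectors of the Hessian matrices of barrier and penalty functions, Journal of Optimization Theory and Applications 7 (1971), 189–196

6 R. Polyak: Modified Barrier Functions (Theory and Methods), Mathematical Programming 54 (1992), 177–222

7 M. J. D. Powell: Some convergence properties of the modified log barrier method for linear programming, SIAM Journal on Optimization 5 (1995), 695–739

8 G. W. Stewart: On scaled projections and pseudoinverses, Linear Algebra and its Applications 112 (1989), 189–193

9 R. J. Vanderbei, J. C. Lagarias: I. I. Dikin's convergence result for the affine-scaling algorithm, Contemporary Mathematics 114 (1990), 109–119

10 S. J. Wright: Effects of finite-precision arithmetic on interior-point methods for nonlinear programming, SIAM Journal on Optimization 12 (2001), 36–78
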